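# On the Absence of Closed-Form Parameterizations for Generic Flat Affine Systems with $n$ States and $n-1$ Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial affine system with $n\ge 3$ states, $n-1$ controls and a non-involutive control distribution is flat on a dense open set. Flat outputs are found by integrating one control vector field. We show that this integration cannot in general be replaced by a formula.

Let the control distribution be the kernel of a Pfaff form of projective degree $d\ge 2n-2$ with algebraically independent coefficients. Then the system has no nonconstant Liouvillian parameterization and no elementary flat output, of any order, even after a polynomial dynamic feedback. If the drift is zero, none of its nonconstant trajectories is Liouvillian.

These results come from a theorem on Pfaff equations on $\mathbb P^n$, integrable or not: an equation without algebraic integral curves has no nonconstant Liouvillian integral curve. For generic equations over $\mathbb C$, this happens exactly when $d\ge 2n-2$. We also show that the generic system has a complex algebraic flat output exactly when $d\le n-2$.

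## 1 Introduction

Flatness [FLMR95, FLMR99] is useful in motion planning because it describes the trajectories of a system by a formula in free functions and finitely many of their derivatives. The simplest large class of flat systems is that of affine systems with $n$ states and $n-1$ controls,
$$\dot x=f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x).$$
Their flatness at generic points goes back to Charlet, Lévine and Marino [CLM89] and to Martin [Ma93]. Kaminski, Lévine and Ollivier [KLO19] showed that $n-1$ independent first integrals of a suitable control field form a flat output, and built their Lie-Bäcklund atlases from these outputs.

In the examples of [KLO19] the first integrals are polynomials. In general, finding them means solving a nonlinear differential equation. However, flat outputs are far from unique. One may change the control field, use input derivatives of any order, or add a dynamic compensator. It is therefore natural to ask whether some choice always leads to explicit formulas.

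We show that it does not. The control distribution is the kernel of a polynomial form $\omega$, whose degree $d$ is measured on projective space. We call $\omega$ generic if its coefficients are algebraically independent, which is true of almost every form. For $n\ge3$, a generic $\omega$ of degree $d\ge 2n-2$ and any polynomial drift, Theorem 4 gives the following.

- The system is flat on a dense open set.
- It has no nonconstant parameterization built from algebraic operations, exponentials and quadratures.
- It has no elementary flat output, even if elliptic integrals and elliptic functions are allowed.
- Without drift, it has no nonconstant Liouvillian trajectory at all, although $n-1$ of the states can be prescribed freely.

The core of the paper is Theorem 2: a Pfaff equation on $\mathbb P^n$ without algebraic integral curves has no nonconstant Liouvillian integral curve. Theorem 3 is its counterpart for curves defined implicitly by closed 1-forms. Theorem 5 finds the degree at which algebraic flat outputs disappear. It shows that the differential algebraic definition of flatness [FLMR95] and the geometric one [FLMR99] disagree on generic systems of this class when $d\ge n-1$.

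The closest earlier results concern $n=2$, where the equation is an ordinary differential equation. Jouanolou [Jo79] proved that a generic plane foliation of degree at least $2$ has no algebraic leaf, and Singer's work [Si92] then excludes Liouvillian leaves. The higher-dimensional extensions known to us concern hypersurface solutions or invariant subvarieties [Jo79, EK03, Co21]. For $n\ge3$ the integral curves depend on arbitrary functions, and there is no single foliation to which the planar theory could be applied.

We use three known ideas. The first is the differentiation with respect to the highest derivative that underlies the ruled manifold criterion [Sl93, Ro94]. The second is a codimension count that passes from general points to all points, in the spirit of Riedl and Yang [RY18]. The third is Bott's vanishing argument [Bo70], which we apply to a family of Chow forms.

Section 2 describes the class of systems, and Section 3 recalls the notions of parameterization and of closed form. Section 4 studies integral curves of Pfaff equations. The consequences for flatness are drawn in Section 5 and illustrated in Section 6. Section 7 lists what remains open.

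## 2 Polynomial Affine Systems with $n$ States and $n-1$ Inputs

Consider
$$\dot x=f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x),\qquad x\in\mathbb R^n, \tag{2.1}$$
where the $f_j$ are polynomial and $f_1,\dots,f_{n-1}$ are independent on a dense open set. On that set the control fields span the kernel of a polynomial form $\omega=\sum a_i\,dx_i$, and eliminating $u$ gives
$$\omega(\dot x)=h(x),\qquad h=\omega(f_0). \tag{2.2}$$
Every nonzero real polynomial form arises in this way. If $a_n\neq0$, take $f_j=a_n\partial_{x_j}-a_j\partial_{x_n}$.

**Definition 1.** Let $\mathcal P_d$ be the complex vector space of forms $\omega=\sum a_i\,dx_i$ such that $a_1,\dots,a_n$ and $\sum x_ia_i$ are polynomials of degree at most $d+1$. A form in $\mathcal P_d$ is *generic* if its coordinates in a rational basis are algebraically independent over $\mathbb Q$.

The space $\mathcal P_d$ contains all forms with coefficients of degree at most $d$. It is the space $H^0(\mathbb P^n,\Omega^1(d+2))$ of Pfaff equations of degree $d$. Indeed, with $\delta=d+2$ and $x_i=X_i/X_0$, the form
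$$\hat\omega=X_0^{\delta}\,\omega=\sum_{i=0}^nA_i(X)\,dX_i$$
has homogeneous polynomial coefficients of degree $\delta-1$.

Put $\sigma=d\hat\omega$. We write $\hat\omega_X(a)$ and $\sigma_X(a,b)$ for the values of these forms at the point $X$ on vectors $a,b$. Euler's identity gives
$$\hat\omega_X(X)=0,\qquad \sigma_X(X,b)=\delta\,\hat\omega_X(b). \tag{2.3}$$
If $X$ has coordinates in a field with two $\mathbb C$-derivations $\partial,\xi$, then
$$\sigma_X(\partial X,\xi X)=\partial\big(\hat\omega_X(\xi X)\big)-\xi\big(\hat\omega_X(\partial X)\big)-\hat\omega_X([\partial,\xi]X). \tag{2.4}$$

A curve in $\mathbb P^n=\mathbb P^n(\mathbb C)$ is *integral* if $\hat\omega$ pulls back to zero on it. Curves at infinity and curves in the zero set of $\hat\omega$ are included. Our main hypothesis is:

**(H)** No algebraic curve in $\mathbb P^n$ is integral.

## 3 Recalls on Parameterizations and Closed-Form Functions

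### 3.1 Flat Outputs and Parameterizations

A *parameterization* of (2.1) is a germ of analytic map $x=\varphi(y,\dot y,\dots,y^{(l)})$ such that (2.2) holds for every function $y(t)$ whose jet lies in the domain of $\varphi$. The number of components of $y$ is arbitrary.

A *flat output* is a function $y$ of the state, the input and finitely many input derivatives, with two properties. The differentials of all the $y_i^{(j)}$ are independent, and the state and input are locally functions of finitely many $y_i^{(j)}$. An analytic flat output yields a parameterization that is a submersion onto the state space.

**Theorem 1** ([KLO19, Theorem 3]; see also [Ma93]). *Let $g=f_0+\sum u_jf_j$. If $f_1,\dots,f_{n-1},[g,f_k]$ span the tangent space at $(x_0,u_0)$, then any $n-1$ independent first integrals of $f_k$ form a flat output near this point.*

The next lemma is the classical first step of the ruled manifold criterion.

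**Lemma 1.** *Let $\varphi$ be a nonconstant parameterization, and let $s=y_i^{(l)}$ be a variable of highest order on which $\varphi$ depends. Then $\omega(\partial\varphi/\partial s)=0$. Hence, when the other variables are fixed at general values, $s\mapsto\varphi$ is a nonconstant integral curve.*

*Proof.* After substituting $x=\varphi$, equation (2.2) is affine in $y_i^{(l+1)}$. The coefficient of this variable is $\omega(\partial\varphi/\partial s)$. ∎

### 3.2 Liouvillian and Elementary Functions

**Definition 2.** Let $z=(z_1,\dots,z_N)$, let $v_1,\dots,v_k$ be holomorphic germs at a point of $\mathbb C^N$, and put $E_i=\mathbb C(z,v_1,\dots,v_i)$.

The elements of $E_k$ are *Liouvillian* if each $v_i$ is algebraic over $E_{i-1}$ or satisfies
$$dv_i=R(v_i)\sum_j b_j\,dz_j,\qquad b_j\in E_{i-1}. \tag{3.1}$$
They are *elementary* if each $v_i$ is algebraic over $E_{i-1}$ or satisfies
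$$dv_i=R(v_i)\,S(w)\,dw,\qquad w\in E_{i-1}. \tag{3.2}$$
Here $R$ and $S$ are algebraic functions of one variable, which may change from step to step.

Both classes are wider than the usual ones, which makes the nonexistence results stronger. The usual Liouvillian functions correspond to $R=1$ and $R(v)=v$ in (3.1). Equation (3.2) allows exponentials, logarithms, trigonometric functions, elliptic integrals and the inverses of all these. A map is Liouvillian, or elementary, if its components are so near some point.

## 4 Closed-Form Integral Curves of Pfaff Equations

Throughout this section $n\ge2$, and $\omega$ may be integrable or not.

### 4.1 Algebraic Integral Curves

We first check that (H) holds for generic forms of high degree. Let $\mathcal I_e\subset\mathbb P(\mathcal P_d)\times\mathbb P^n$ be the set of pairs $([\omega],p)$ such that $p$ lies on an irreducible algebraic integral curve of degree at most $e$.

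**Lemma 2.** *The set $\mathcal I_e$ is Zariski closed, defined over $\mathbb Q$, and invariant under $PGL_{n+1}$. If (H) holds over $\mathbb C$, it holds over every algebraically closed field containing $\mathbb C$.*

*Proof.* Curves of bounded degree form a bounded family, and being integral is an algebraic condition. Quantifier elimination for algebraically closed fields therefore shows that $\mathcal I_e$ is constructible over $\mathbb Q$, and it gives the last assertion. Invariance is clear.

The form $i\,\hat\omega\wedge\overline{\hat\omega}/\|X\|^{2\delta}$ is a smooth semipositive $(1,1)$-form on $\mathbb P^n$. Its integral over an effective 1-cycle vanishes exactly when all the components are integral. This integral is continuous in $\omega$ and in the cycle, and the Chow variety of cycles of degree at most $e$ is compact. Hence $\mathcal I_e$ is closed in the classical topology. Being constructible, it is Zariski closed. ∎

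**Proposition 1.** *Let $\omega\in\mathcal P_d$ be generic, with $d\ge n-1$. Its algebraic integral curves lie in a countable union of subvarieties of dimension at most $2n-2-d$. In particular (H) holds if $d\ge2n-2$.*

*Proof.* Put $N=d+1$. Avoiding countably many proper closed subsets of two Grassmannians, choose:

- an injective linear map $\mathbb C^n\to\mathbb C^N$, with components $m_1,\dots,m_N$, whose image $A$ meets every rational subspace of dimension $N-n$ only in $0$;
- a subspace $\Lambda\subset(\mathbb C^N)^*$ of dimension $N-n+1$ that meets every rational subspace of dimension $n-1$ only in $0$.

Put $q_i=1+m_i(x)$. For $\lambda\in\Lambda$ put
$$\omega_\lambda=q_1\cdots q_N\sum_i\lambda_i\,\frac{dq_i}{q_i}\ \in\mathcal P_d .$$
We claim that if $\omega_\lambda$ has an algebraic integral curve $C$ through the origin, then $\lambda=0$.

Let $W\subset\mathbb C^N$ be the rational subspace spanned by the vectors $(\operatorname{ord}_Pq_i)_i$, where $P$ runs over the normalization of $C$. Taking residues shows that $\lambda\in W^\perp$.

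For an integer vector $k\in W^\perp$, the function $\prod q_i^{k_i}$ has no zeros or poles on the normalization, so it is constant. Thus the vector-valued form $(dq_i/q_i)_i$ takes its values in $W$. On a branch $x=t^\kappa v+\cdots$ at the origin, with $v\neq0$, its leading coefficient is $\kappa\,(m_i(v))_i$. This is a nonzero vector of $A\cap W$.

Hence $\dim W>N-n$ and $\dim W^\perp\le n-1$. So $\lambda=0$, as claimed.

It follows that $\lambda\mapsto\omega_\lambda$ is injective, and that the fibre of $\mathcal I_e$ over the origin misses a projective subspace of dimension $N-n$. This fibre is closed, so its codimension is at least $N-n+1$. By $PGL_{n+1}$-invariance,
$$\dim\mathcal I_e\le\dim\mathbb P(\mathcal P_d)+2n-2-d .$$
A generic $[\omega]$ avoids all proper closed subsets defined over $\mathbb Q$. So the fibre of $\mathcal I_e$ over it has dimension at most $2n-2-d$. A nonempty fibre contains a curve, which gives the last assertion. ∎

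### 4.2 Liouvillian Integral Curves

Let $(K,\partial)$ be a differential field containing $\mathbb C$, with $\partial\mathbb C=0$. A point $[X]\in\mathbb P^n(K)$ is *integral* if $\hat\omega_X(\partial X)=0$. It is *constant* if $\partial$ kills the ratios of its coordinates.

The following proposition says that one quadrature cannot create an integral curve.

**Proposition 2.** *Assume (H). Let $K\subset L$ be algebraically closed differential fields, with $\operatorname{trdeg}L/K=1$. Suppose that:*

1. *the constants of $K$ are $\mathbb C$, and every integral point of $\mathbb P^n(K)$ is constant;*
2. *$L$ has a nonzero $K$-derivation $\xi$ that commutes with $\partial$.*

*Then every integral point of $\mathbb P^n(L)$ is constant.*

Here is the idea. A new integral point is the generic point of an algebraic curve over $K$, that is, of a moving algebraic curve. The derivation $\xi$ gives a connection on the polarization of the Chow variety along this motion. Hypothesis (H) keeps the connection regular where the curve degenerates. Bott's argument then forces the curve to stand still.

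*Proof.* Suppose that $[X]$ is integral and not constant. Then $[X]\notin\mathbb P^n(K)$. By (H) over $K$, we have $\hat\omega_X(\xi X)\ne0$. This quantity is homogeneous of degree $\delta$ in $X$, so we may rescale $X$ to have
$$\hat\omega_X(\xi X)=1 .$$
By (2.4), $\sigma_X(\partial X,\xi X)=0$.

Choose a finitely generated extension of $K$ in $L$ that contains $X$ and is stable under $\partial$ and $\xi$. It is the function field of a smooth projective curve $C$ over $K$, and $X$ defines a nonconstant map $f:C\to\mathbb P^n_K$.

Any $K$-derivation $\xi'$ of $K(C)$ is a multiple of $\xi$. Any extension $\partial'$ of $\partial|_K$ to $K(C)$ differs from $\partial$ by a multiple of $\xi$. Hence
$$\sigma_X(\partial'X,\xi'X)=0 \tag{4.1}$$
for all such $\partial'$ and $\xi'$.

*Step 1: the zeros and poles of $X$ are mapped to constant points.* Let $P\in C(K)$ have local parameter $\tau$. Write $X=\tau^{k_P}Y$, with $Y$ regular and nonzero at $P$.

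Apply (4.1) with $\partial'\tau=0$ and $\xi'=\tau\,d/d\tau$. This gives
$$\sigma_Y(\partial'Y,\;k_PY+\xi'Y)=0 .$$
The derivation $\partial'$ acts coefficientwise on $K((\tau))$. Evaluating at $P$ and using (2.3), we get
$$k_P\,\hat\omega_{Y(P)}\big(\partial(Y(P))\big)=0 .$$
So if $k_P\ne0$, the point $f(P)$ is integral, hence constant. Write it $f(P)=[p_P]$ with $p_P\in\mathbb C^{n+1}$.

Such points exist, because $\sum_Pk_P=-e$, where $e=\deg f^*\mathcal O(1)>0$.

*Step 2: a normalized Chow form.* Let $\ell,\ell'$ be linear forms with indeterminate coefficients. Let $Q_1,\dots,Q_e\in C(\overline{K(\ell)})$ be the points of the hyperplane section $\ell\circ f=0$. We claim that
$$\prod_{i=1}^e\ell'\big(X(Q_i)\big)=\Phi(\ell,\ell')\prod_{k_P\neq0}\ell(p_P)^{k_P}, \tag{4.2}$$
where $\Phi\in K[\ell,\ell']$ is a suitable scalar multiple of the Chow form $\Phi_0$ of the cycle $f_*C$.

By the factorization property of Chow forms, the left side divided by $\Phi_0$ does not depend on $\ell'$. The function $\ell'(X)$ has divisor $f^*\{\ell'=0\}+\sum k_PP$. Apply Weil reciprocity to it and to $\ell(X)/\ell_0(X)$, with $\ell_0$ general. This shows that the left side divided by $\Phi_0\prod\ell(p_P)^{k_P}$ does not depend on $\ell$. The claim follows.

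Let $K_0$ be the field generated over $\mathbb C$ by the ratios of the coefficients of $\Phi$, and put $b=\operatorname{trdeg}K_0/\mathbb C$.

If $b=0$, then $f(C)$ is defined over $\mathbb C$. The nonconstant integral point $[X]$ is then the generic point of a complex algebraic curve, which is therefore integral. This contradicts (H). So $b\ge1$, and $\partial$ does not vanish on $K_0$.

*Step 3: a family of 1-forms.* Choose a finitely generated field $K_1\subset K$, containing $\mathbb C$, over which $C$, $X$ and $\Phi$ are defined. For a $\mathbb C$-derivation $w$ of $K_1$, put
$$F_w=\frac{\sigma_X(\tilde wX,\zeta X)}{\delta\,\hat\omega_X(\zeta X)}\in K_1(C).$$
Here $\tilde w$ is any extension of $w$ to $K_1(C)$, and $\zeta$ is any nonzero $K_1$-derivation of $K_1(C)$. The result does not depend on these two choices, and it is linear in $w$.

Let $\Sigma\subset C$ be the finite set consisting of the poles of the $F_w$ and the points with $k_P\ne0$. After a finite extension of $K_1$, the points of $\Sigma$ are $K_1$-rational.

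Define a 1-form $\alpha_\ell\in K_1(\ell)\otimes\Omega_{K_1/\mathbb C}$ by
$$\alpha_\ell(w)=\sum_{i=1}^eF_w(Q_i).$$
The derivation $\partial:K_1\to K$ is a $K$-linear combination of derivations of $K_1$. By (4.1),
$$\alpha_\ell(\partial)=0. \tag{4.3}$$

Now give $\ell'$ a general complex value, and write $X=gY$ with $g=\ell'(X)$. By homogeneity and (2.3),
$$F_w=\frac{\tilde wg}{g}+\frac{\sigma_Y(\tilde wY,\zeta Y)-\delta\,(\zeta g/g)\,\hat\omega_Y(\tilde wY)}{\delta\,\hat\omega_Y(\zeta Y)} .$$

Extend $w$ to $\overline{K_1(\ell)}$ by $w\ell=0$. Evaluation at $Q_i$ is a field embedding of $K_1(C)$. Applying $w$ after this evaluation differs from evaluating after $\tilde w$ by a multiple of $\zeta$, which does not affect $F_w$. Put
$$Y_i=Y(Q_i),\qquad Z_i=(\zeta Y)(Q_i),\qquad c_i=(\zeta g/g)(Q_i).$$
By Step 1, $w$ kills the last product in (4.2). Summing over $i$ therefore gives
$$\alpha_\ell(w)=w\log\Phi(\ell,\ell')+\sum_i\frac{\sigma_{Y_i}(wY_i,Z_i)-\delta\,c_i\,\hat\omega_{Y_i}(wY_i)}{\delta\,\hat\omega_{Y_i}(Z_i)} . \tag{4.4}$$
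We may use a different $\zeta$ for each $i$.

The coordinates of the $Y_i$ are algebraic over $K_0(\ell)$. Thus, for each nonzero coefficient $\phi$ of $\Phi$,
$$\alpha_\ell-d\log\phi\ \in\ K_1(\ell)\otimes\Omega_{K_0/\mathbb C}. \tag{4.5}$$

*Step 4: regularity.* Let $B$ be a smooth projective variety with function field $K_1$. Choose it so that the coefficient vector $[\Phi]$ and the points $f(P)$, $P\in\Sigma$, define morphisms on $B$. Let $B_\phi\subset B$ be the open set where the coordinate $\phi$ of $[\Phi]$ does not vanish.

We claim that $\alpha_\ell-d\log\phi$ is regular on
$$\{(\beta,\ell)\in B_\phi\times\mathbb C^{n+1}\ :\ \ell\big(f(P)(\beta)\big)\ne0\ \text{ for all }P\in\Sigma\}.$$
This set is smooth, so it suffices to exclude poles along prime divisors. These are of two kinds.

First consider divisors that dominate $B$. Work over $K_1$, on the set of forms $\ell$ that vanish at no point of $f(\Sigma)$. As $\Sigma$ is nonempty, the incidence variety $\{(\ell,Q):\ell(f(Q))=0\}$ is finite over this set. The function $F_w$ is regular on it. Hence its trace $\alpha_\ell(w)$ is regular.

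Next consider a divisor $D\times\mathbb C^{n+1}$, where $D\subset B_\phi$ has local equation $t$. Extend the valuation $\nu=\operatorname{ord}_t$ to $\overline{K_1(\ell)}$. For a general complex $\ell'$, the function $\Phi(\ell,\ell')/\phi$ is a unit, and all the $Y_i$ have coordinates of valuation $\ge0$.

Fix $i$. The reduction $\bar Y_i$ is a nonzero vector killed by the indeterminate form $\ell$. So some coordinate $z$ of $Y$ has a reduction at $Q_i$ that is transcendental over $\mathbb C(D)$. The valuation induced on $K_1(C)$ through $Q_i$ then extends the Gauss valuation of $K_1(z)$.

Consequently $K_1(C)$ embeds, as a valued field, in the field of Puiseux series in $t$ with coefficients in $\overline{\mathbb C(D)(z)}$. Take $\zeta=d/dz$, which acts coefficientwise on these series. Then $\nu(Z_i)\ge0$ and $\nu(c_i)\ge0$. Moreover $\hat\omega_{Y_i}(Z_i)$ reduces to
$$\hat\omega_{\bar Y_i}(d\bar Y_i/dz).$$
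This is nonzero by (H) over $\overline{\mathbb C(D)}$, so $\hat\omega_{Y_i}(Z_i)$ is a unit.

Let $w$ be a vector field regular at the generic point of $D$. Differentiating a Puiseux series of order $\ge0$ gives a series of order $>-1$, so $\nu(wY_i)>-1$. By (4.4),
$$\nu\big(\alpha_\ell(w)-w\log\phi\big)>-1 .$$
This element lies in $K_1(\ell)$, so its valuation is an integer, hence nonnegative. The claim is proved.

*Step 5: vanishing of a Chern class.* For $\ell\in\mathbb C^{n+1}$, let $U_\ell\subset B$ be the open set where $\ell(f(P))\neq0$ for all $P\in\Sigma$. Finitely many of the nonempty sets $U_\ell\cap B_\phi$ cover $B$. By Step 4, we may specialize $\alpha_\ell$ at these values of $\ell$. The forms $\alpha_\ell-d\log\phi$ are regular on $U_\ell\cap B_\phi$, and (4.3) and (4.5) remain valid.

Let $\mathcal M=[\Phi]^*\mathcal O(1)$. Up to a nonzero constant, its Chern class in $H^1(B,\Omega^1_B)$ is represented by the Čech cocycle $d\log(\phi/\phi')$. By the previous paragraph, this cocycle is cohomologous to the cocycle $\alpha_\ell-\alpha_{\tilde\ell}$.

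All the forms $\alpha_\ell-\alpha_{\tilde\ell}$ lie in $K_1\otimes\Omega_{K_0/\mathbb C}$ and vanish on $\partial$. Since $\partial$ is nonzero on $K_0$, they span a space of dimension at most $b-1$ over $K_1$. The wedge product of any $b$ of them is therefore zero. Hence
$$c_1(\mathcal M)^b=0\quad\text{in }H^b(B,\Omega_B^b).$$

But the morphism $[\Phi]$ has an image of dimension $b$. So $\mathcal M^b\cdot\mathcal A^{\dim B-b}>0$ for an ample line bundle $\mathcal A$. This contradiction ends the proof. ∎

**Theorem 2.** *If $\omega\in\mathcal P_d$ satisfies (H), then every Liouvillian integral curve $s\mapsto[X(s)]$ is constant. A generic $\omega\in\mathcal P_d$ has a nonconstant Liouvillian integral curve in $\mathbb P^n(\mathbb C)$ if and only if $d\le2n-3$.*

*Proof.* Let $v_1,\dots,v_k$ be as in Definition 2, with a single variable $s$. Work in an algebraic closure of the field of meromorphic germs, whose constants are $\mathbb C$. Let $K^i$ be the algebraic closure of $E_i$, with $\partial=d/ds$.

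By (H), all integral points over $K^0=\overline{\mathbb C(s)}$ are constant. If $K^i\ne K^{i-1}$, then $v=v_i$ is transcendental over $K^{i-1}$ and $\partial v=aR(v)$, with $a\in K^{i-1}$ and $R\neq0$. The $K^{i-1}$-derivation $\xi=R(v)\,d/dv$ commutes with $\partial$. Indeed $[\partial,\xi]$ vanishes on $K^{i-1}$, and
$$[\partial,\xi]v=aRR'-aRR'=0 .$$
Proposition 2 and induction on $i$ give the first assertion.

For generic $\omega$ and $d\ge2n-2$, (H) holds by Proposition 1. Now let $d\le2n-3$. Restricting $\omega$ to lines gives a section of the bundle $S^dU^*\otimes\det U^*$ on the Grassmannian of lines, where $U$ is the tautological bundle. This bundle is ample, and its rank $d+1$ is at most the dimension $2n-2$ of the Grassmannian. Its top Chern class is then nonzero [BG71]. So the section has a zero, which is an integral line. ∎

**Remark 1.** Curves at infinity must be included in (H). The form $dx_2-(2x_1x_2+1)\,dx_1$ has no algebraic integral curve in $\mathbb C^2$, yet all its integral curves there are Liouvillian. The line at infinity is integral.

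### 4.3 Integral Curves Defined by Closed Forms

An explicit flat output describes the curves of Lemma 1 only implicitly, as level sets. These need not have a Liouvillian parameterization, so a second statement is needed.

**Theorem 3.** *Assume (H). Let $V$ be an irreducible complex variety, and let $x_1,\dots,x_n$ be rational functions on $V$. Let $\mathcal T$ be a $\mathbb C(V)$-space of rational 1-forms that is spanned by closed forms. If $x^*\omega\in\mathcal T$, then $dx_1,\dots,dx_n\in\mathcal T$.*

*Proof.* Take a counterexample for which $r=\dim\mathcal T$ is minimal, and write $\omega$ for $x^*\omega$. Choose a basis $\theta_1,\dots,\theta_r$ of $\mathcal T$ made of closed forms, and write
$$\omega=\sum_j\mu_j\theta_j .$$

If $\omega=0$, a curve in $V$ on which $x$ is nonconstant is mapped to an algebraic integral curve, against (H). So $r\ge1$ and $\mu\ne0$.

*The case $r=1$.* Some $dx_k\wedge\theta_1$ is nonzero. Restricting to a general surface in $V$, we may assume that $(dx_k,\theta_1)$ is a coframe. The dual derivations $\partial,\xi$ commute, because both forms are closed.

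Apply Proposition 2 with $K=\overline{\mathbb C(x_k)}$ and $L=\overline{\mathbb C(V)}$. Its first hypothesis holds by (H). The point $x$ is integral and $\partial x_k=1$, a contradiction.

*The case $r\ge2$.* The map $[\mu]:V\dashrightarrow\mathbb P^{r-1}$ is nonconstant. Otherwise $\omega$ would be a multiple of a single closed form, against the minimality of $r$.

Shrink $V$ so that it is smooth, all the data are regular, the $\theta_j$ are pointwise independent and $\mu$ never vanishes. For $\lambda\in\mathbb C^r\setminus\{0\}$, put
$$Z_\lambda=\{\lambda\cdot\mu=0\}\subset V,\qquad \mathcal T_\lambda=\operatorname{span}\Big\{\sum_j c_j\theta_j:\ c\in\mathbb C^r,\ \lambda\cdot c=0\Big\}.$$
On each component of $Z_\lambda$, the form $\omega$ lies in the restriction of $\mathcal T_\lambda$. This restriction is spanned by $r-1$ closed forms. By minimality, it contains the restrictions of all the $dx_k$.

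The pairs $(v,\lambda)$ with $v\in Z_\lambda$ form an irreducible variety. At its general point, $d(\lambda\cdot\mu)\ne0$, because $[\mu]$ is nonconstant. Let $\mathcal U\subset T_v^*V$ be the span of the $dx_k$. We conclude that, for general $v$ and general $\lambda$ with $\lambda\cdot\mu(v)=0$,
$$\mathcal U\subset\mathcal T_\lambda+\mathbb C\,d(\lambda\cdot\mu)\quad\text{at }v. \tag{4.6}$$

Since $\mathcal U\not\subset\mathcal T$, it follows that $d(\lambda\cdot\mu)\notin\mathcal T$ at $v$. Then (4.6) gives $\mathcal U\cap\mathcal T\subset\mathcal T_\lambda$. Letting $\lambda$ vary, we get
$$\mathcal U\cap\mathcal T=\mathbb C\,\omega .$$

Let $\xi\in T_vV$ annihilate $\mathcal T$. Since the $\theta_j$ are closed,
$$\iota_\xi d\omega=\sum_j(\xi\mu_j)\,\theta_j\in\mathcal T .$$
This form also lies in $\mathcal U$, because $d\omega\in\Lambda^2\mathcal U$. So it is a multiple of $\omega$, and $\xi\mu$ is proportional to $\mu$. Thus $\xi(\lambda\cdot\mu)=0$ for all such $\xi$. This means that $d(\lambda\cdot\mu)\in\mathcal T$ at $v$, a contradiction. ∎

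## 5 Closed-Form Flat Outputs and Parameterizations

A *polynomial dynamic feedback* is a compensator
$$u=a(x,\chi,v),\qquad \dot\chi=c(x,\chi,v),$$
with $a$ and $c$ polynomial, and with $\chi$ and $v$ of any dimensions. We do not require it to be endogenous or invertible. In particular, it may add inputs that do not act on $x$.

**Theorem 4.** *Let $n\ge3$ and $d\ge2n-2$. Let (2.1) be a polynomial system whose control fields span the kernel of a generic real form $\omega\in\mathcal P_d$ on a dense open set. Then, whatever the polynomial drift $f_0$:*

1. *the system is flat at every point of a dense open set;*
2. *every Liouvillian parameterization is constant;*
3. *neither the system, nor its closed loop with any polynomial dynamic feedback, has an elementary flat output, of any order and at any point;*
4. *if $f_0=0$, every Liouvillian trajectory $x(t)$ is constant.*

*Statements 2 to 4 hold for every $\omega$ satisfying (H).*

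*Proof.* (1) The space $\mathcal P_d$ contains the non-integrable form $dx_1+x_2dx_3-x_3dx_2$, so a generic form is non-integrable. Hence some $\omega([f_j,f_k])$ is a nonzero polynomial. Then $\omega([g,f_k])$ is a nonzero polynomial in $(x,u)$, and Theorem 1 applies on a dense open set.

By Proposition 1, (H) holds. Only (H) is used from now on.

(2) Let $\varphi$ be a nonconstant Liouvillian parameterization. Restrict the germs of Definition 2 to a general line parallel to the axis of the variable $s$ of Lemma 1. The algebraic relations remain nontrivial, and equations (3.1) restrict to equations of the same type. We obtain a nonconstant Liouvillian integral curve, against Theorem 2.

(3) Let $y$ be an elementary flat output of the closed loop. Let $z$ be a large enough finite set of coordinates on its jet space. The state $x$ is given by a nonconstant parameterization $\varphi(y,\dots,y^{(l)})$ of (2.1).

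Let $M$ be the field generated over $\mathbb C(z)$ by the germs $v_i$ that define $y$, together with the functions $R(v_i)$ and $S(w)$ in (3.2). It is stable under the $\partial/\partial z_j$. As the closed loop is polynomial, $M$ contains $y,\dots,y^{(l)}$.

Each step at which $v_i$ is transcendental over $E_{i-1}$ gives an algebraic 1-form
$$\theta=\frac{dv_i}{R(v_i)}-S(w)\,dw\ \in\ \Omega_{M/\mathbb C}.$$
It is closed, since each of its terms is pulled back from a curve. These forms are independent, and their number is $\operatorname{trdeg}M/\mathbb C(z)$. They therefore span the kernel of the map $\Omega_{M/\mathbb C}\to\bigoplus_jM\,dz_j$ given by differentiation of functions of $z$.

Let $I$ be the list of the $y_i^{(j)}$, $j\le l$, other than the variable $s$ of Lemma 1. By that lemma, $\omega$ is a combination of the differentials $dI$. Some $dx_k$ is not, since $\partial\varphi/\partial s\ne0$ and the $dy_i^{(j)}$ are independent. Both facts are rank conditions on matrices with entries in $M$.

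Thus the span of the closed forms $\theta$ and $dI$ in $\Omega_{M/\mathbb C}$ contains $\omega$ but not $dx_k$. This contradicts Theorem 3.

(4) If $f_0=0$, trajectories are integral curves, and Theorem 2 applies. ∎

**Remark 2.** Statement 2 also covers dynamic feedback linearization, endogenous or not. Any linearizing feedback expresses $x$ through a parameterization, and this parameterization cannot be Liouvillian.

For algebraic flat outputs the threshold is lower.

**Theorem 5.** *Let $n\ge3$. Let (2.1) be a polynomial system whose control fields span the kernel of a generic real form $\omega\in\mathcal P_d$ on a dense open set.*

1. *If $d\ge n-1$, the system has no algebraic flat output, real or complex.*
2. *If $d\le n-2$, the complexified system has an algebraic flat output depending only on $x$.*

*Proof.* (1) If $y$ is algebraic, so is the corresponding parameterization $\varphi$, which is a submersion. The curves of Lemma 1 are then arcs of algebraic integral curves, and they fill an open set. By Proposition 1, such curves lie in a countable union of proper subvarieties. This union has measure zero in $\mathbb R^n$ and in $\mathbb C^n$.

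(2) The line $x+sv$ is integral when the polynomial $s\mapsto\omega_{x+sv}(v)$ vanishes. Its degree is at most $d$, and its coefficients are homogeneous of positive degree in $v$. This gives $d+1\le n-1$ equations on $\mathbb P^{n-1}$, so there is always a solution.

The triples $(\omega,x,[v])$ for which the line is integral form a vector bundle over $\mathbb C^n\times\mathbb P^{n-1}$. It is irreducible and maps onto $\mathcal P_d\times\mathbb C^n$. The open condition
$$\iota_vd\omega\wedge\omega\ne0\quad\text{at }x$$
holds for $\omega=dx_1+x_2dx_3-x_3dx_2$, $x=0$ and $v=\partial_{x_2}$. So a generic $\omega$ has, on some open set, an algebraic field $v(x)$ of directions of integral lines satisfying this condition.

Let $y$ range over a hyperplane transverse to $v$. Then $(y,s)\mapsto y+sv(y)$ is an algebraic local coordinate system. In it, (2.2) reads
$$\sum_jb_j(y,s)\,\dot y_j=h(y,s),$$
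with $\partial b/\partial s$ not proportional to $b$. For general $\dot y$ this equation can be solved for $s$. Hence $y$ is a flat output. ∎

**Remark 3.** In [FLMR95], flat outputs are required to be algebraic over the differential field of the system. By Theorem 5, generic systems with $d\ge n-1$ are not flat in that sense. By Theorem 1, they are flat in the sense of [FLMR99] on a dense open set.

## 6 Examples

### 6.1 Example 1

Consider the driftless system with three states and two controls given by
$$x_2x_3\,\dot x_1+\sqrt2\,x_1x_3\,\dot x_2+(1+\sqrt3\,x_1x_2)\,\dot x_3=0 .$$
On the positive orthant, the control field $\sqrt2\,x_1\partial_{x_1}-x_2\partial_{x_2}$ has the first integrals $y_1=x_1x_2^{\sqrt2}$ and $y_2=x_3$. They form an elementary flat output, since
$$x_1x_2=-\frac{\dot y_2}{y_2\dot y_1/y_1+\sqrt3\,\dot y_2},\qquad x_2^{\sqrt2-1}=\frac{y_1}{x_1x_2}.$$

No flat output is algebraic. Otherwise, as in Theorem 5, algebraic integral curves would fill an open set. By Baire's theorem and Lemma 2, curves of some bounded degree would then pass through every point.

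After a dilation, the same would hold for $\omega_0+\varepsilon^2dx_3$, where
$$\omega_0=x_1x_2x_3\Big(\frac{dx_1}{x_1}+\sqrt2\,\frac{dx_2}{x_2}+\sqrt3\,\frac{dx_3}{x_3}\Big).$$
By Lemma 2 it would hold for $\omega_0$ as well. But $1,\sqrt2,\sqrt3$ are independent over $\mathbb Q$. Taking residues shows that $x_1,x_2,x_3$ are constant on any algebraic integral curve of $\omega_0$ through $(1,1,1)$, which is impossible.

### 6.2 Example 2

The smallest case of Theorem 4 is $n=3$, $d=4$. Let $\omega_1\in\mathcal P_4$ be real and generic, and let $\varepsilon$ be a nonzero rational number. Then
$$\omega=dx_3-x_2\,dx_1+\varepsilon\,\omega_1$$
is generic.

For $\varepsilon=0$, the driftless system is the chained form of the car. It has the flat output $(x_1,x_3)$ and many polynomial trajectories. For small $\varepsilon\neq0$, the form is still a contact form near the origin. By Darboux's theorem, the system is then locally equivalent to the chained form under an analytic change of coordinates and a static feedback.

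Nevertheless, it has no elementary flat output, and no nonconstant Liouvillian trajectory on any time interval.

## 7 Conclusions

For affine systems with $n-1$ controls, flatness reduces trajectory generation to the integration of one vector field. We have shown that, for generic polynomial systems of degree at least $2n-2$, no choice of free functions, derivative order or polynomial compensator turns this into a Liouvillian parameterization or an elementary flat output.

Several questions are not settled here.

- We do not exclude a Liouvillian flat output that is not elementary and whose inverse is not Liouvillian.
- We do not exclude solutions of linear differential equations of order two or more.
- For $n-1\le d\le2n-3$, we exclude only algebraic flat outputs.
- Genericity is used to obtain (H), and we give no example with rational coefficients satisfying (H) for $n\ge3$.
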